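# Towers of Hypothesis Spaces in Monotonic Language Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the inference of indexed families of uniformly recursive languages, over a fixed alphabet, from positive data. A hypothesis space is again an indexed family, so one may ask that it be learnable under the same constraint as the family it serves. Lange and Zeugmann (1993) proved that weak-monotonic and dual weak-monotonic learners can always be given a space that is even exactly learnable. They left open the strong-monotonic case and the extension to other notions of monotonicity.

We study *towers* of indexed families, each learnable with respect to the next, and the *height* that these towers assign to a family. For monotonic and for dual monotonic learning, the possible heights are precisely the constructive ordinals and $\infty$. Each is attained by a family of regular languages. For both constraints the existence of an infinite tower is $\Sigma^1_1$-complete, and some family has infinite towers but no hyperarithmetical one. In contrast, every class comprisingly strong-monotonically learnable family is contained in an exactly strong-monotonically learnable one.

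## 1. Introduction

In the model of Gold (1967), a learner reads an enumeration of a language and must converge to a description of it. Since Angluin (1980), much of the theory has concerned *indexed families*, i.e., sequences of languages with uniformly decidable membership. The descriptions are taken from a second indexed family, the *hypothesis space*.

Monotonicity constraints express that successive guesses should improve. A strong-monotonic learner never removes a string from its guess (Jantke, 1991). A monotonic learner never removes a string of the target (Wiehagen, 1991). A weak-monotonic learner removes strings only after its guess has been refuted. The three dual constraints restrict the addition of strings (Kapur, 1992). These learning types are compared in Lange, Zeugmann and Kapur (1996), and characterizations are given in Zeugmann, Lange and Kapur (1995).

Lange and Zeugmann (1993) showed that constrained learners can gain power from hypotheses outside the target family. They then asked whether the added languages can themselves be learnt. Call a hypothesis space a *completion* if it comprises the target family and is learnable with respect to itself under the given constraint. Their Corollary 14 and Theorem 11 provide completions for weak-monotonic and dual weak-monotonic learning. Their Theorem 12 shows that this fails for dual strong-monotonic learning. The strong-monotonic case, and the extension to further notions of monotonicity, are among their open problems.

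Our aim is to determine how far these results extend. If there is no completion, one can still try to learn the hypothesis space with respect to a second space, that one with respect to a third, and so on. This gives a *tower*

$$\mathcal L=\mathcal G_0\to\mathcal G_1\to\mathcal G_2\to\cdots .$$

The *height* of $\mathcal L$ is the rank of the tree of its finite towers, and it is $\infty$ if there is an infinite tower. Height 1 means that $\mathcal L$ is learnable, but that no space which serves this purpose is. Height $\omega$ means that towers of every finite length exist, but that each choice of $\mathcal G_1$ already bounds the length.

We prove that, for monotonic and for dual monotonic learning, *every constructive ordinal is the height of a family of regular languages*, and that no other ordinal is a height. In the monotonic case one infinite language, together with finite ones, suffices. For both constraints we also show that the existence of an infinite tower is $\Sigma^1_1$-complete and does not imply the existence of a completion. For strong-monotonic learning we answer the question of Lange and Zeugmann affirmatively. Thus the possible heights are determined for all six constraints.

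Completions are related to *prudence*, the requirement that a learner identify every language it conjectures (cf. Osherson, Stob and Weinstein, 1986). With recursively enumerable hypotheses, prudence restricts neither learning in the limit (Fulk, 1990) nor behaviourally correct learning (Jain, Stephan and Ye, 2009). Kapur (1992) characterizes exact learning by prudent learners under several constraints. Jain, Stephan and Ye (2008) study prescribed hypothesis spaces for indexed families. Beros (2014) locates the index sets of the standard learning criteria in the arithmetical hierarchy. To our knowledge, the iteration considered here has not been studied before.

Our constructions use an idea of Lange and Zeugmann (1993): a language is made to look like another one until some computation halts. The new step is to arrange such languages in chains along which an unwanted set advances by one position at each level of a tower.

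Section 2 fixes notation. Section 3 contains the two constructions, and Section 4 derives their consequences. Section 5 treats the strong constraints. Section 6 lists open problems.

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. Let $(\varphi_e)$ be an acceptable programming system with complexity measure $(\Phi_e)$, where $\Phi_e(x)=\infty$ if $\varphi_e(x)$ diverges. For recursion theory we refer to Rogers (1967) and Sacks (1990).

The alphabet $\Sigma=\{0,1\}$ is fixed for all languages, including hypotheses. When convenient we identify $\Sigma^*$ with $\mathbb N$. A *text* for $L$ is an infinite sequence with range $L$. The *canonical text* of $L$ has $x$ at position $x$ if $x\in L$, and $\min L$ there otherwise. For a finite sequence $\sigma$ we write $\sigma^+$ for its range.

An *indexed family* is a sequence of non-empty languages with uniformly decidable membership. An *index of the family* is a program for this decision problem. Inclusions between families refer to their ranges.

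An *inductive inference machine* (IIM) is an algorithm that, on every finite sequence of strings, either outputs a number or declines to do so. Relative to an indexed family $\mathcal G=(G_j)$, output $j$ stands for the hypothesis $G_j$.

**Definition 1. (Gold, 1967)** *An IIM learns $\mathcal L$ with respect to $\mathcal G$ if, on every text for every $L\in\mathcal L$, it outputs one and the same number $j$ on almost all initial segments, and $G_j=L$.*

**Definition 2. (Jantke, 1991; Wiehagen, 1991; Kapur, 1992)** *Let $G$ and $G'$ range over consecutive hypotheses on texts for languages $L\in\mathcal L$. The IIM is*

- *strong-monotonic ($SMON$) if $G\subseteq G'$;*
- *dual strong-monotonic ($SMON^d$) if $G'\subseteq G$;*
- *monotonic ($MON$) if $G\cap L\subseteq G'$;*
- *dual monotonic ($MON^d$) if $G'\setminus G\subseteq L$.*

*It is weak-monotonic ($WMON$) or dual weak-monotonic ($WMON^d$) if the respective strong condition holds whenever $G$ contains all data read when $G'$ is output.*

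The first four conditions extend by transitivity to any earlier and later hypothesis. For these conditions nothing is lost by excluding the empty hypothesis. A learner may suppress guesses that miss its first datum, and the non-empty members of a space can be enumerated.

For a constraint $I$, write $\mathcal L\to_I\mathcal G$ if some IIM learns $\mathcal L$ with respect to $\mathcal G$ under $I$. This implies $\mathcal L\subseteq\mathcal G$. We omit $I$ when it is clear. The class comprising type $CI$ consists of those $\mathcal L$ with $\mathcal L\to_I\mathcal G$ for some $\mathcal G$. The exact type $EI$ consists of those with $\mathcal L\to_I\mathcal L$. Without a constraint we write $CLIM$ and $ELIM$.

**Definition 3.** *An $I$-tower over $\mathcal L$ is a finite or infinite sequence $\mathcal L=\mathcal G_0\to_I\mathcal G_1\to_I\cdots$ of indexed families. If an infinite one exists, put $\mathrm{ht}_I(\mathcal L)=\infty$. Otherwise put*

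$$\mathrm{ht}_I(\mathcal L)=\sup\{\mathrm{ht}_I(\mathcal G)+1\mid \mathcal L\to_I\mathcal G\},\qquad \sup\emptyset=0 .$$

*An $I$-completion of $\mathcal L$ is a family $\mathcal G\supseteq\mathcal L$ with $\mathcal G\in EI$.*

Thus $\mathcal L\in CI$ iff its height is not 0, and a family with a completion has height $\infty$. An infinite tower is called recursive, or hyperarithmetical, if some sequence of indices of its members is.

A *tree* is a prefix-closed set $T\subseteq\mathbb N^*$ containing the empty sequence $\epsilon$. If $T$ has no infinite path, let $\mathrm{rk}(w)=\sup\{\mathrm{rk}(wa)+1\mid wa\in T\}$ and $\mathrm{rk}(T)=\mathrm{rk}(\epsilon)$. Otherwise let $\mathrm{rk}(T)=\infty$. We regard $\infty$ as larger than every ordinal and put $1+\infty=\infty$.

For sequences of equal length, $v\le w$ means that $v_i\le w_i$ for all $i$. A tree $T$ is *upward closed* if $v\in T$ and $v\le w$ imply $w\in T$.

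## 3. Separations

The following table summarizes the results.

**Proposition 1.**

| Constraint | Heights that occur | Does height $\infty$ imply a completion? |
|---|---|---|
| $WMON$, $WMON^d$ | $0,\ \infty$ | yes |
| $SMON$ | $0,\ \infty$ | yes |
| $SMON^d$ | $0,\ 1,\ \infty$ | yes |
| $MON$, $MON^d$ | all constructive ordinals, and $\infty$ | no |

*Proof.* Under every constraint, a family outside $CLIM$ has height 0 and a family with one member has height $\infty$. The first row then follows from Theorem 11 and Corollary 14 of Lange and Zeugmann (1993), which give a completion for every family in $CWMON^d$ and $CWMON$, respectively. The second and third rows follow from Theorems 5 and 6 below. The last row follows from Theorems 3 and 4. q.e.d.

The main work lies in the last row. For the rest of this section, fix an upward closed recursive tree $T$. We shall build families of height $1+\mathrm{rk}(T)$, using the following criterion.

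**Lemma 1.** *Suppose that $\mathcal L$ satisfies these two conditions.*

(a) *There are indexed families $\mathcal F_w$, $w\in\mathbb N^*$, with $\mathcal F_\epsilon=\mathcal L$ and $\mathcal F_w\to\mathcal F_{wa}$ for all $w\in T$ and $a\in\mathbb N$.*

(b) *There is a relation "$\mathcal G$ carries $w$" such that $\mathcal L$ carries $\epsilon$ and the following holds. If $\mathcal G$ carries $w$ and $\mathcal G\to\mathcal G'$, then $w\in T$ and $\mathcal G'$ carries $wa$ for some $a$.*

*Then $\mathrm{ht}(\mathcal L)=1+\mathrm{rk}(T)$.*

*Proof.* An infinite path of $T$ gives an infinite tower by (a). Suppose there is no such path. By (b), no family that carries a sequence has an infinite tower.

Put $\rho(w)=1+\mathrm{rk}(w)$ for $w\in T$, and $\rho(w)=0$ otherwise. Then $\rho(w)=\sup_a(\rho(wa)+1)$ for $w\in T$. By induction on $\rho(w)$, (a) gives $\mathrm{ht}(\mathcal F_w)\ge\rho(w)$, and (b) gives $\mathrm{ht}(\mathcal G)\le\rho(w)$ whenever $\mathcal G$ carries $w$. Take $w=\epsilon$. q.e.d.

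Both constructions are driven by the clocks

$$c(e,u)=\max\{\Phi_e(2v)\mid v\le u\}\in\mathbb N\cup\{\infty\}.$$

The predicate $c(e,u)\le s$ is decidable. Moreover, for each $e$ the set $\{u\mid c(e,u)<\infty\}$ is finite or equal to $\mathbb N$. Consequently,

$$\text{for each fixed }N,\text{ the set }\{(e,u)\mid e<N,\ c(e,u)<\infty\}\text{ is recursive.}\tag{1}$$

No uniformity in $N$ is claimed or needed.

Next we describe the form that the two constructions share. There is an indexed family, called the *base*, and a recursive set of *blocks*. From each block one can compute its *label sequence* $e=(e_1,\dots,e_m)\notin T$. For some $k$ with $1\le k\le m+1$, the block provides

- finite sets $D_1,\dots,D_k$, called *baits*;
- languages $A_1,\dots,A_k$ and $B_0,\dots,B_k$;
- a possibly empty set $Y$.

We say that $D_i$ *exists* if $i\le k$. The block is suppressed in the notation. Each bait $D_i$ has a *serial number* $u_i$ and a *standard text*. For $i\le m$, its *label* is $e_i$, and it is *withdrawn* if $c(e_i,u_i)<\infty$. The bait $D_{m+1}$ has no label and is never withdrawn. The following properties will hold.

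**(P1)** The serial numbers form a recursive set. From $u_i$ one can compute the block, $i$, the finite set $D_i$, its standard text, and decision procedures for $A_i$ and $B_i$. A decision procedure for $B_0$ can be computed from the block.

**(P2)** If $D_i$ is not withdrawn, then $A_i=B_i=D_i$. If it is withdrawn, then $A_i$ and $B_i$ both contain $D_i$, and each has a distinguished element, its *tag*. Also $B_0$ has a tag. A tag occurs in no bait and in no other $A$ or $B$ of any block. One can decide whether a string is a tag, and find whose it is.

**(P3)** Different baits are incomparable. Among the $A$'s and $B$'s of all blocks, only $A_{i-1}$ (if $i>1$), $B_{i-1}$, $A_i$ and $B_i$ of the same block can contain $D_i$.

**(P4)** $Y\ne\emptyset$ iff $D_{m+1}$ exists, and in that case $D_1,\dots,D_m$ are withdrawn. Furthermore, $Y\subseteq B_i$ for $i\le m$, and $Y$ is disjoint from every $A_i$.

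For $w\in\mathbb N^*$, call $B_i$ *$w$-admissible* if $i\le\min\{m,|w|\}$ and $e_j\ge w_j$ for all $1\le j\le i$. Let $\mathcal F_w$ consist of the base, all $A_i$, and all $w$-admissible $B_i$. By (P1) this is an indexed family, uniformly in $w$. Clearly $\mathcal F_w\subseteq\mathcal F_{wa}$. Our family is

$$\mathcal L_T=\mathcal F_\epsilon ,$$

which consists of the base, all $A_i$ and all $B_0$.

The idea is as follows. A learner must answer a bait, since the bait may belong to the family. If some target contains $D_i\cup Y$, the constraint forces the answer to contain (almost all of) $Y$, together with $D_{i+1}$. This answer is a target at the next level of the tower. Once a target contains $D_{m+1}$ and almost all of $Y$, learning is impossible. By (1), a learner can refuse the withdrawn baits of finitely many labels. It cannot do so for all labels. The next two lemmata make these last two statements precise.

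**Lemma 2.** *Let $w\in T$ and $a\in\mathbb N$. There is an algorithm which, given the serial number of a bait $D_i$, either abstains or returns an $\mathcal F_{wa}$-index of a language $R(D_i)\in\{A_i,B_i\}$, such that:*

(i) *it abstains only if $D_i$ is withdrawn;*

(ii) *if it does not abstain and $B_{i-1}$ or $B_i$ is $w$-admissible, then $Y\subseteq R(D_i)$.*

*Proof.* Put $v=wa$. If $B_{i-1}$ is not $w$-admissible, then neither is $B_i$, and we return $A_i$.

Suppose that $B_{i-1}$ is $w$-admissible. Then $i\le|v|$. Also $i\le m$. Indeed, $i=m+1$ would give $e\ge(w_1,\dots,w_m)\in T$, and hence $e\in T$.

*Case 1:* $e_i\ge v_i$. Then $B_i$ is $v$-admissible and contains $Y$. Return $B_i$.

*Case 2:* $e_i<v_i$. Using (1) with $N=\max_j v_j$, decide whether $D_i$ is withdrawn. If it is, abstain. If it is not, then $Y=\emptyset$ by (P4), and we return $A_i$. q.e.d.

Let $M$ learn some $\mathcal G\supseteq\mathcal L_T$ with respect to $\mathcal G'$. The *reply* of $M$ to a bait $D$ is the first hypothesis containing $D$ that $M$ outputs on an initial segment $\sigma$ of the standard text of $D$ with $\sigma^+=D$. If the reply exists, its index can be found from the serial number.

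**Lemma 3.** *Let $M$ and $\mathcal G'$ be as above, and let $\psi$ be partial recursive. There is a number $a$ such that $\varphi_a(2u+1)=\psi(u)$ for all $u$, and every bait with label $a$ has a reply and is withdrawn.*

*Proof.* By the recursion theorem there is an $a$ that has the required values at odd arguments and behaves as follows on $2u$. If $u$ is the serial number of a bait with label $a$, it searches for the reply and halts on finding it. Otherwise it halts at once.

Suppose that $\varphi_a(2u)$ diverges. Then $u$ belongs to a bait $D_i$ with label $a$ that has no reply, and $c(a,u)=\infty$. Hence $D_i=A_i\in\mathcal G$. So $M$ learns $D_i$ from its standard text, and a reply exists, a contradiction.

Thus $\varphi_a$ is defined at all even arguments. All the replies therefore exist, and $c(a,u)<\infty$ for all $u$. q.e.d.

In the constructions, symbols such as $h_t$, $x_i$ and $p_{i,t}$ denote pairwise different strings of the form $0^l1^t$. Here $l\ge1$ encodes the letter and, where applicable, the block and $i$. We take $t=0$ for $x_i$. The strings $h_t$ are shared by all blocks, while all other such symbols depend on the block.

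**Theorem 1.** *From a program for an upward closed recursive tree $T$ one can compute an indexed family $\mathcal L_T$, consisting of one infinite regular language and finite languages, such that $\mathrm{ht}_{MON}(\mathcal L_T)=1+\mathrm{rk}(T)$.*

*Proof.* The base consists of $H=\{h_t\mid t\in\mathbb N\}$. We combine $H$ with extensions of its initial segments, as in the standard separation of $MON$ from $SMON$ (cf., e.g., Doskoč and Kötzing, 2020).

The blocks are the pairs $(e,n)$ with $e\notin T$ and $n\in\mathbb N$. Put $s_0=n$. For $1\le i\le m+1$, the bait $D_i$ exists iff $s_0,\dots,s_{i-1}$ are finite. In that case $u_i$ is the code of $(e,n,s_1,\dots,s_{i-1})$, and

$$D_i=\{h_0,\dots,h_n\}\cup\{h_{s_1},\dots,h_{s_{i-1}}\}\cup\{x_i,\dots,x_{m+1}\},$$

$$s_i=s_{i-1}+1+c(e_i,u_i)\qquad(i\le m).$$

The standard text of $D_i$ is $h_0,\dots,h_n$, followed by the canonical text of $D_i$. Let $Y=\{h_{s_m+1}\}$ if $D_{m+1}$ exists, and $Y=\emptyset$ otherwise. Put $B_0=D_1\cup Y\cup\{q_{0,0}\}$. For withdrawn $D_i$ put

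$$A_i=D_i\cup\{h_{s_i},p_{i,s_i}\},\qquad B_i=D_i\cup\{h_{s_i},q_{i,s_i}\}\cup Y .$$

For the other baits put $A_i=B_i=D_i$. The tags are the $p$'s and $q$'s just used.

Given a block and $t$, one can compute all $s_j$ that are at most $t$. This yields (P1) and the decidability required in (P2). For (P3), note that $x_i\in D_i$ occurs in no other block and at no position greater than $i$. For $i>1$, the string $h_{s_{i-1}}\in D_i$ occurs in no earlier bait, and in no $A_j$ or $B_j$ with $j<i-1$. The remaining properties are immediate.

We verify the two conditions of Lemma 1.

*Claim A.* If $w\in T$, then $\mathcal F_w\to_{MON}\mathcal F_{wa}$ for all $a$.

Take $R$ from Lemma 2. We define an IIM that uses a fixed index for each of $H$, $A_i$ and $B_i$.

$M(\sigma)=$ "Apply the first instruction that fits. If none fits, output nothing.

(A) If $\sigma^+\subseteq H$, output $H$.

(B) If $\sigma$ contains the tag of a language in $\mathcal F_w$, output the language of the first such tag.

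(C) If $\sigma^+$ is a bait $D$ with serial number at most $|\sigma|$, and the algorithm of Lemma 2 does not abstain, output $R(D)$."

Let $L\in\mathcal F_w$ be the target. If $L=H$, then (A) always applies. If $L$ has a tag, then (B) eventually applies forever. Otherwise $L$ is a bait that is not withdrawn, and (C) eventually outputs $R(L)=L$ forever. So $M$ learns $L$.

Baits are incomparable and contain no tags. Hence, apart from repetitions, the hypotheses on a text for $L$ form a subsequence of $H,\ R(D_i),\ L$ for a single bait $D_i\subseteq L$. A change to $L$ is always monotonic. It remains to show that $H\cap L\subseteq R(D_i)$.

By (P3), $L$ is one of $A_{i-1},A_i,B_{i-1},B_i$. In each case

$$(H\cap L)\setminus Y\subseteq H\cap A_i\subseteq R(D_i).$$

If $L$ meets $Y$, it is a $w$-admissible $B_{i-1}$ or $B_i$, and Lemma 2 gives $Y\subseteq R(D_i)$. This proves Claim A.

Let $|w|=r$. We say that $\mathcal G$ *carries* $w$ if $\mathcal G\supseteq\mathcal L_T$ and there is an $n_0$ with the following property. In every block $(e,n)$ such that $w$ is a prefix of $e$ and $n\ge n_0$, the bait $D_{r+1}$ exists and some $C\in\mathcal G$ contains $D_{r+1}\cup Y$. The languages $B_0$ show that every $\mathcal G\supseteq\mathcal L_T$ carries $\epsilon$.

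Now let $\mathcal G$ carry $w$, and let $M$ be any IIM witnessing $\mathcal G\to_{MON}\mathcal G'$. Since $M$ learns $H$, there is an $n_1\ge n_0$ such that $M$ outputs $H$ on an initial segment of $h_0,\dots,h_{n_1}$. Monotonicity gives the following fact.

$(\dagger)$ Let $D$ be a bait of a block with $n\ge n_1$. Let $M$ output $C'$ on an initial segment $\sigma$ of its standard text with $\sigma^+=D$. Then $H\cap C\subseteq C'$ for every $C\in\mathcal G$ with $D\subseteq C$.

Indeed, $\sigma$ begins a text for $C$, and on that text $H$ is output before $C'$.

*Claim B.* $w\in T$.

Otherwise $(w,n_1)$ is a block with $m=r$. Its bait $D_{m+1}$ exists and belongs to $\mathcal G$, and some $C\in\mathcal G$ contains $D_{m+1}\cup Y$. On the standard text, $M$ converges to $D_{m+1}$. By $(\dagger)$ we get $Y\subseteq D_{m+1}=A_{m+1}$, contradicting (P4).

*Claim C.* $\mathcal G'$ carries $wa$, for a number $a$ that depends only on $M$ and $\mathcal G'$.

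Take $a$ from Lemma 3, with $\psi$ constant. Consider a block $(e,n)$ such that $wa$ is a prefix of $e$ and $n\ge n_1$. Its bait $D_{r+1}$ exists and has label $a$. So it has a reply $C'\in\mathcal G'$ and is withdrawn. In particular, $D_{r+2}$ exists.

Applying $(\dagger)$ to $A_{r+1}$ gives $h_{s_{r+1}}\in C'$, and hence $D_{r+2}\subseteq C'$. Applying $(\dagger)$ to a member of $\mathcal G$ that contains $D_{r+1}\cup Y$ gives $Y\subseteq C'$. This proves Claim C, and Lemma 1 applies. q.e.d.

The infinite language cannot be dispensed with. Every family of finite languages has the family of all non-empty finite sets as a $MON$-completion.

A dual monotonic learner may drop correct strings from its guess, so $(\dagger)$ is no longer available. We replace it by a weaker property, which forces a hypothesis to contain all but finitely many elements of every consistent target. The construction then has to search for an element that the hypothesis really contains.

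**Theorem 2.** *From a program for an upward closed recursive tree $T$ one can compute an indexed family $\mathcal L_T$ of regular languages such that $\mathrm{ht}_{MON^d}(\mathcal L_T)=1+\mathrm{rk}(T)$.*

*Proof.* Let $*$ be the string $1$. The base consists of all finite subsets of $\Sigma^*$ that contain $*$. The blocks are the sequences $e\notin T$. Standard texts are canonical texts.

Let $D_1=\{x_1,\dots,x_{m+1}\}$, and let $u_1$ be the code of the tuple whose only entry is $e$. Suppose that $D_i$ exists and $i\le m$. Put

$$s_i=u_i+c(e_i,u_i),\qquad f_i=\Phi_{e_i}(2u_i+1).$$

*Case 1:* $s_i=\infty$. Put $Z_i=\emptyset$. There is no further bait.

*Case 2:* $s_i<\infty$ and $f_i=\infty$. Put $Z_i=\{z_{i,t}\mid t\ge s_i\}$. There is no further bait.

*Case 3:* Both are finite. With $d_i=\varphi_{e_i}(2u_i+1)$, put

$$Z_i=\{z_{i,t}\mid s_i\le t\le s_i+d_i+f_i\},\qquad D_{i+1}=\{x_{i+1},\dots,x_{m+1},\,z_{i,s_i+d_i}\}.$$

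Let $u_{i+1}$ be the code of $(e,s_1,f_1,\dots,s_i,f_i)$.

Let $Y=\{y_t\mid t\ge u_{m+1}\}$ if $D_{m+1}$ exists, and $Y=\emptyset$ otherwise. Put $B_0=D_1\cup Y\cup\{q_{0,0}\}$. For withdrawn $D_i$ put

$$A_i=D_i\cup Z_i\cup\{p_{i,s_i}\},\qquad B_i=D_i\cup Z_i\cup\{q_{i,s_i}\}\cup Y .$$

For the other baits put $A_i=B_i=D_i$. As a notational convention, $D_0=Z_0=Z_{m+1}=\emptyset$.

A proposed serial number can be checked entry by entry. To decide whether $z_{i,t}\in Z_i$, first test whether $s_i\le t$. If so, accept in case $f_i>t$, and otherwise compute $d_i$ and compare. Questions about $y_t$, $p_{i,t}$ and $q_{i,t}$ involve only baits with serial number at most $t$. This gives (P1) and (P2).

Property (P3) follows as in Theorem 1, with the $z$-element of $D_i$ in place of $h_{s_{i-1}}$. Property (P4) is immediate. Every language is a union of a finite set and at most one set of the form $0^l1^t1^*$, and hence is regular.

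*Claim A.* If $w\in T$, then $\mathcal F_w\to_{MON^d}\mathcal F_{wa}$ for all $a$.

Again take $R$ from Lemma 2 and use fixed indices.

$M(\sigma)=$ "Apply the first instruction that fits. If none fits, output nothing.

(A) If $*\in\sigma^+$, output $\sigma^+$.

(B) If $\sigma^+$ contains the tag of some $L\in\mathcal F_w$ with $\sigma^+\subseteq L$, proceed as follows. If (C) has produced no output so far, output $L$. If (C) has produced $R(D_i)$, output $L$ provided that $L\cap(D_{i-1}\cup Z_{i-1})\subseteq\sigma^+$, and output nothing otherwise.

(C) If $\sigma^+$ is a bait $D$ with serial number at most $|\sigma|$, and the algorithm of Lemma 2 does not abstain, output $R(D)$."

The test in (B) is effective. Since $D_i$ exists, $D_{i-1}\cup Z_{i-1}$ is a finite set computable from $u_i$. For the same reason, the test eventually succeeds on every text for $L$. Hence base languages are learnt by (A), tagged languages by (B), and baits that are not withdrawn by (C).

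On any input sequence, the outputs come first from (C), for at most one bait, then from (B), for at most one language, and finally from (A). We show that each hypothesis after the first is contained in the union of its predecessor and the data read. This implies dual monotonicity.

Only a change from $R(D_i)$ to the language $L$ of (B) needs attention. Here $D_i\subseteq L$. By (P3), every element of $L$ other than its tag lies in

$$D_{i-1}\cup Z_{i-1}\cup D_i\cup Z_i\cup Y .$$

The tag has been read, and so have the elements of $L$ in $D_{i-1}\cup Z_{i-1}$. The set $D_i\cup Z_i$ is contained in $R(D_i)$. If $L$ meets $Y$, it is a $w$-admissible $B_{i-1}$ or $B_i$, and Lemma 2 gives $Y\subseteq R(D_i)$. This proves Claim A.

Let $|w|=r$. This time $\mathcal G$ *carries* $w$ if $\mathcal G\supseteq\mathcal L_T$ and the following holds. In every block $e$ with prefix $w$, the bait $D_{r+1}$ exists and some $C\in\mathcal G$ contains $D_{r+1}$ and all but finitely many elements of $Y$. Again every $\mathcal G\supseteq\mathcal L_T$ carries $\epsilon$.

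Let $\mathcal G$ carry $w$, and let $M$ be any IIM witnessing $\mathcal G\to_{MON^d}\mathcal G'$.

$(\ddagger)$ If $M$ outputs $C'$ on $\sigma$, and $\sigma^+\subseteq C\in\mathcal G$, then $C\setminus C'$ is finite.

To see this, extend $\sigma$ within $C$ to a sequence $\tau$ on which $M$ outputs $C$. Then $\tau$ also begins a text for the base language $\tau^+\cup\{*\}$. Dual monotonicity for that target gives $C\setminus C'\subseteq\tau^+\cup\{*\}$. (Doskoč and Kötzing (2020) use a similar change of target for learners that are monotonic on all texts.)

*Claim B.* $w\in T$.

Otherwise $w$ is a block with $m=r$. Its bait $D_{m+1}$ exists, so $Y$ is infinite, and some infinite $C\in\mathcal G$ contains $D_{m+1}$. But $D_{m+1}\in\mathcal G$, so $M$ outputs this finite set on a sequence of its elements. This contradicts $(\ddagger)$.

*Claim C.* $\mathcal G'$ carries $wa$, for a number $a$ that depends only on $M$ and $\mathcal G'$.

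Define $\psi$ on the serial number of a bait $D_i$ with $i\le m$ as follows. Compute $s_i$ and the reply $C'$ to $D_i$, and search for the least $d$ with $z_{i,s_i+d}\in C'$. The function is undefined if one of these computations fails to halt, and on all other arguments. Take $a$ from Lemma 3.

Consider a block with prefix $wa$, and put $i=r+1$. The bait $D_i$ exists and has label $a$. So it is withdrawn and has a reply $C'\in\mathcal G'$.

If $\psi(u_i)$ were undefined, Case 2 would apply, and the infinite set $Z_i$ would be disjoint from $C'$. This contradicts $(\ddagger)$ for $A_i$. Hence Case 3 applies with $d_i=\psi(u_i)$. It follows that $D_{i+1}$ exists and is contained in $C'$.

Finally, some $C\in\mathcal G$ contains $D_i$ and almost all of $Y$. By $(\ddagger)$, $C'$ also contains almost all of $Y$. This proves Claim C, and Lemma 1 applies. q.e.d.

## 4. Transfinite and Infinite Towers

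Throughout this section, $I$ is $MON$ or $MON^d$, and $\mathcal L_T$ is the family from the corresponding theorem. We use the following classical facts, due to Kleene and Spector (cf. Rogers, 1967, Chapter 16; Sacks, 1990, Part A).

- The ranks of well-founded recursive trees are exactly the constructive ordinals. Every well-founded arithmetical tree also has constructive rank.
- For every $\Sigma^1_1$ set $S$ there are uniformly recursive trees $T_k$ such that $k\in S$ iff $T_k$ has an infinite path.
- Some recursive tree has infinite paths but no hyperarithmetical one.

First we remove the restriction to upward closed trees.

**Lemma 4.** *Let $U$ be a recursive tree, and let $T=\{w\mid v\le w\text{ for some }v\in U\}$. Then $T$ is an upward closed recursive tree, uniformly in $U$, and $\mathrm{rk}(T)=\mathrm{rk}(U)$. For every infinite path $g$ of $T$, some infinite path of $U$ is arithmetical in $g$.*

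*Proof.* The set $V(w)=\{v\in U\mid v\le w\}$ is finite and computable from $w$, so $T$ is recursive. It is clearly an upward closed tree containing $U$.

If $g$ is an infinite path of $T$, the sequences in $U$ that are bounded by $g$ form an infinite, finitely branching tree recursive in $g$. Its leftmost infinite path is arithmetical in $g$.

If $U$ is well-founded, then $\max\{\mathrm{rk}_U(v)\mid v\in V(w)\}$ strictly decreases whenever $w$ is extended within $T$. Hence $\mathrm{rk}(T)\le\mathrm{rk}(U)$. The reverse inequality follows from $U\subseteq T$. q.e.d.

The definition of $\to_I$ quantifies over all texts. For the upper bound on heights we must eliminate this quantifier.

**Lemma 5.** *The relation $\mathcal G\to_I\mathcal G'$ is arithmetical in the indices of $\mathcal G$ and $\mathcal G'$.*

*Proof.* We show that it is equivalent to the conjunction of two conditions.

(i) $\mathcal G\in ELIM$.

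(ii) There is an IIM $M$, with hypotheses in $\mathcal G'$, that behaves as follows for every $L\in\mathcal G$ and every finite sequence $\sigma$ from $L$. It obeys $I$ for the target $L$ along $\sigma$, and it converges to an index of $L$ on $\sigma$ followed by the canonical text of $L$.

Condition (ii) is arithmetical. By Angluin (1980), (i) holds iff there are uniformly recursively enumerable finite sets $S_j\subseteq G_j$ such that no $l$ satisfies $S_j\subseteq G_l\subsetneq G_j$. This is arithmetical too. Both conditions are necessary, because $CLIM=ELIM$ (cf. Lange and Zeugmann, 1993, Proposition 2).

Conversely, let $P$ witness (i) and let $M$ witness (ii). The new learner runs $P$ on its input and builds a sequence $\tau$, which it feeds to $M$. It keeps a pointer into the canonical text of the current hypothesis of $P$, and resets the pointer whenever $P$ changes its output. At each step, if the string at the pointer has occurred in the input, it appends that string to $\tau$ and advances the pointer. It outputs the latest hypothesis of $M$, if there is one.

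On a text for $L$, the sequence $\tau$ stays within $L$, so $I$ is obeyed. Since $P$ converges correctly, $\tau$ tends to a finite sequence followed by the canonical text of $L$. Hence the new learner converges correctly. q.e.d.

**Theorem 3.** *For $I\in\{MON,MON^d\}$, the values of $\mathrm{ht}_I$ on indexed families are exactly the constructive ordinals and $\infty$. Each value is attained by a family of regular languages. For $MON$, all but one of these languages can be taken finite.*

*Proof.* The family consisting of $\Sigma^*$ and all non-empty finite sets has height 0 (Gold, 1967). Every constructive $\alpha\ge1$ has the form $1+\beta$ with $\beta$ constructive. So Lemma 4 and Theorems 1 and 2 give a family of height $\alpha$. The tree $\mathbb N^*$ gives height $\infty$.

Conversely, suppose that $\mathrm{ht}_I(\mathcal L)\ne\infty$. The finite towers over $\mathcal L$, written as sequences of indices of $\mathcal G_1,\mathcal G_2,\dots$, form a well-founded tree of rank $\mathrm{ht}_I(\mathcal L)$. By Lemma 5 this tree is arithmetical. Hence its rank is constructive. q.e.d.

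Thus the classes $\{\mathcal L\mid\mathrm{ht}_I(\mathcal L)\ge\alpha\}$, for constructive $\alpha\ge1$, form a strictly decreasing hierarchy that starts with $CI$. The next theorem shows that even membership in all of them is much weaker than having a completion.

**Theorem 4.** *Let $I\in\{MON,MON^d\}$.*

(1) *The set of indices of families with an infinite $I$-tower is $\Sigma^1_1$-complete. The set of indices of families with an $I$-completion is arithmetical.*

(2) *Some family of regular languages has an infinite $I$-tower, but no hyperarithmetical one.*

(3) *Some family of regular languages has a recursive infinite $I$-tower, but no $I$-completion.*

*Proof.* (1) Both upper bounds follow from Lemma 5. Hardness follows from Lemma 4 and the uniformity of Theorems 1 and 2.

(2) Let $U$ be a recursive tree with infinite paths, none of them hyperarithmetical. Let $T$ be its upward closure. Then $\mathcal L_T$ has an infinite tower.

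Given any infinite tower $(\mathcal G_r)$ over $\mathcal L_T$, let $a_{r+1}$ be the least $a$ such that $\mathcal G_{r+1}$ carries $(a_1,\dots,a_r,a)$. By Claims B and C of the respective theorem, this defines an infinite path of $T$. In both constructions the relation "carries" is arithmetical, so the path is arithmetical in the tower. By Lemma 4, so is some infinite path of $U$. Hence the tower is not hyperarithmetical.

(3) Let $T=\{w\mid w_i\ge i\text{ for all }i\le|w|\}$. The families $\mathcal F_{(1,2,\dots,r)}$, $r\in\mathbb N$, form a recursive tower over $\mathcal L_T$.

Suppose that $\mathcal G$ is a completion, witnessed by $M$. Then $\mathcal G$ carries $\epsilon$. Apply Claims B and C repeatedly with this $M$ and with $\mathcal G'=\mathcal G$. The number $a$ is the same each time. So $T$ contains $(a,\dots,a)$ for every length, a contradiction. q.e.d.

## 5. Completions under the Strong Constraints

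We now turn to the problem that Lange and Zeugmann (1993) posed for $CSMON$. The obstacle they point out is that a given learner may behave arbitrarily on languages outside the target family. We therefore consult it only on canonical texts of target languages, and we cut off each new hypothesis where it would conflict with an earlier one. The final learner is the usual tell-tale learner (cf. Lange and Zeugmann, 1992).

**Theorem 5.** *Every $\mathcal L\in CSMON$ has an $SMON$-completion, each of whose members is the union of a finite set and finitely many members of $\mathcal L$.*

*Proof.* We identify strings with numbers. For sets $X$ and $C$ let

$$X{\restriction}C=\{x\in X\mid X\cap[0,x]\subseteq C\}.$$

This is the longest initial segment of $X$ that lies in $C$. It is finite or equal to $X$, and it is decidable uniformly in $X$ and $C$.

Let $M$ witness $\mathcal L\in CSMON$. Re-enumerate $\mathcal L$ as $(K_j)$ so that every member occurs infinitely often. Choose a recursive increasing sequence of numbers $n_j\ge\min K_j$, and put $S_j=K_j\cap[0,n_j]$.

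The first $n_j+1$ entries of the canonical text of $K_j$ have range $S_j$. Let $W_j$ be the last hypothesis that $M$ produces on them, or $\emptyset$ if there is none. Put $Q_j=K_j{\restriction}W_j$. We note two facts.

(a) If $S_k\subseteq L\in\mathcal L$, then $Q_k\subseteq L$. Indeed, the entries in question begin a text for $L$, so strong monotonicity gives $W_k\subseteq L$.

(b) For every $L\in\mathcal L$ there is a $k$ with $K_k=Q_k=L$, since $M$ converges on the canonical text of $L$.

Define by recursion on $j$

$$C_j=\bigcap\{G_i\mid i<j,\ S_j\subseteq G_i\},\qquad G_j=S_j\cup\bigcup\{Q_k{\restriction}C_j\mid k\le j,\ S_k\subseteq S_j\},$$

where the empty intersection is $\mathbb N$. Then $\mathcal G=(G_j)$ is an indexed family, and its members have the stated form. By (a), we have $S_j\subseteq G_j\subseteq C_j\cap K_j$. In particular $G_j\cap[0,n_j]=S_j$, which gives:

(c) If $i\le j$ and $S_i\subseteq G_j$, then $S_i\subseteq S_j$.

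*Claim 1.* If $S_i\subseteq G_j$, then $G_i\subseteq G_j$.

We use induction on $\max\{i,j\}$. The case $i=j$ is trivial. If $i>j$, then $G_i\subseteq C_i\subseteq G_j$.

Let $i<j$. By (c), $S_i\subseteq S_j$. Every $G_l$ in the intersection defining $C_j$ therefore contains $S_i$, and by induction it contains $G_i$. So $G_i\subseteq C_j$.

Each set $Q_k{\restriction}C_i$ in the definition of $G_i$ is thus an initial segment of $Q_k$ lying in $C_j$. It has $k\le j$ and $S_k\subseteq S_j$. Hence it is contained in $Q_k{\restriction}C_j\subseteq G_j$. This proves the claim.

*Claim 2.* $\mathcal L\subseteq\mathcal G$.

Let $L\in\mathcal L$, and take $k$ from (b). Choose a finite set $F$ with $S_k\subseteq F\subseteq L$ that meets $L\setminus G_i$ for every $i<k$ with $L\not\subseteq G_i$. We show by induction on $i$ that $F\subseteq G_i$ implies $L\subseteq G_i$.

For $i<k$ this is the choice of $F$. Let $i\ge k$ and $F\subseteq G_i$. Then $S_k\subseteq S_i$ by (c). Moreover $F\subseteq C_i$, so by induction every set in the intersection defining $C_i$ contains $L$. Hence $L=Q_k{\restriction}C_i\subseteq G_i$.

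Now choose $j$ with $K_j=L$ and $F\subseteq S_j$. Then $L\subseteq G_j\subseteq K_j=L$.

*Claim 3.* $\mathcal G\in ESMON$.

On input $\sigma$, output the least $j\le|\sigma|$ with $S_j\subseteq\sigma^+\subseteq G_j$, if there is one. If $i$ is output before $j$, then $S_i\subseteq G_j$, and Claim 1 gives $G_i\subseteq G_j$.

Let $j$ be the least index of the target. It passes the test from some point on. Consider $i<j$. If $S_i\not\subseteq G_j$, then $i$ never passes. Otherwise $G_i\subsetneq G_j$ by Claim 1, and $i$ eventually fails forever. So the learner converges to $j$. q.e.d.

In particular, a family of regular languages in $CSMON$ has a completion consisting of regular languages. The remaining row of Proposition 1 is a short consequence of known results.

**Theorem 6.** *If $\mathrm{ht}_{SMON^d}(\mathcal L)\ge2$, then $\mathcal L\in ESMON^d$. Some family has height 1 under $SMON^d$.*

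*Proof.* We use three results of Lange and Zeugmann (1993). Different members of a family in $CSMON^d$ are incomparable (the lemma in their Theorem 8). A family that is learnable with a correct first guess in some space is so learnable exactly (their Theorem 1). Finally, $ESMON^d\ne CSMON^d$ (their Proposition 2).

Let $\mathcal L\to\mathcal G\to\mathcal G'$ under $SMON^d$. On a text for $L\in\mathcal L$, every hypothesis of the first learner contains $L$. Both sets belong to $\mathcal G\in CSMON^d$, so they are equal. Thus the first guess is correct, and $\mathcal L\in ESMON^d$. It follows that every family in $CSMON^d\setminus ESMON^d$ has height 1. q.e.d.

## 6. Conclusions and Open Problems

The completion theorems of Lange and Zeugmann extend to strong-monotonic learning and to none of the other three constraints. For monotonic and dual monotonic learning, each further round of learning the hypotheses is a strictly stronger demand, and this continues through all constructive ordinals. By Theorem 4, no arithmetical condition describes the families for which the process can go on forever. This rules out characterizations by recursively generable tell-tales of the customary kind.

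Two questions remain. First, our families were built for the purpose, and we do not know whether a familiar language class has a height strictly between 1 and $\infty$. Second, Definition 3 makes sense for any requirement that is sensitive to the hypothesis space. It would be interesting to determine the possible heights for a fixed bound on mind changes and for iterative learning.
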